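# Learning Rates of Stochastic Gradient Descent for Generalized Linear Losses: A Convexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lei and Tang showed that early-stopped stochastic gradient descent (SGD) on a smooth loss $\phi(\langle\mathbf w,x\rangle,y)$ drives the averaged squared population gradient to order $n^{-1/2}$ in any dimension. We show that convexity alone decides whether this exponent can be improved. Fix any nonnegative $C^2$ loss with bounded first and second derivatives for which SGD can leave the origin. Take the worst case over distributions with bounded inputs, and tune the deterministic step sizes (at most half the inverse smoothness) and the iteration number (up to $\exp(n^{1/10})$). For *every* nonconvex loss, the resulting rate lies between orders $n^{-1/2}/\log n$ and $n^{-1/2}$. For *every* convex loss, it is of order exactly $n^{-2/3}$. For step sizes $\eta_1t^{-\theta}$ with $\theta\in(1/2,1)$, the lower bounds hold with constant probability at all iterates of an infinite run, so no stopping rule avoids them.

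**Index Terms**—Stochastic Gradient Descent, Lower Bounds, Generalized Linear Models, Early Stopping

## 1 Introduction

For nonconvex problems, the quality of a model trained by SGD is commonly measured by the gradient of the population risk. Longer training shrinks the empirical gradient, but it lets the empirical and population gradients drift apart. Lei and Tang [1] balanced these effects by bounding the growth of the iterates and applying uniform convergence of gradients on a growing ball. For losses that depend on a linear prediction, their Theorem 6 gives the dimension-free rate $n^{-1/2}$ for the squared gradient. As evidence of its quality, their Remark 5 notes that known excess risk bounds give the same rate for convex losses.

That comparison involves two upper bounds, and existing lower bounds do not settle the matter. Iteration lower bounds [5, 6] vanish as the number of passes grows. Sample complexity lower bounds [7, 8] only give $n^{-1}$. Moreover, examples of overfitting usually design a loss for the purpose, and so say little about a given loss such as Tukey's biweight or the squared sigmoid loss.

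In this paper we fix the loss and vary only the data distribution. Under the regularity conditions of Section 2, exactly two exponents occur for optimally tuned SGD: $1/2$ for nonconvex losses and $2/3$ for convex ones. Thus the rate of [1] is optimal up to a factor $\log n$ for each nonconvex loss, however slight its nonconvexity, while the convex benchmark used to support it can be beaten. In the worst case, multiple passes give a polynomial gain if and only if the loss is convex.

The lower bounds are our main contribution. They come from a simple mechanism. A small subpopulation sits where the loss is concave and carries irrelevant features. SGD amplifies the sampling imbalance of each such feature, and the resulting errors add up coherently in the gradient of an intercept.

Section 2 sets up the problem. Section 3 treats statistical errors and Section 4 derives learning rates. Section 5 discusses related work and Section 6 concludes. Proofs are in the Supplemental Material.

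## 2 Problem Formulation

Fix a label set $\mathcal Y$ and a function $\phi:\mathbb R\times\mathcal Y\to\mathbb R_+$. Let $\rho$ be a distribution of examples $z=(x,y)$ with $x\in\mathbb R^d$ and Euclidean norm $\|x\|\le1$. For an i.i.d. sample $S=(z_1,\dots,z_n)$, put
$$f(\mathbf w;z)=\phi(\langle\mathbf w,x\rangle,y),\qquad F(\mathbf w)=\mathbb E_zf(\mathbf w;z),\qquad F_S(\mathbf w)=\frac1n\sum_{j=1}^nf(\mathbf w;z_j).$$
SGD starts at $\mathbf w_1=0$ and performs
$$\mathbf w_{t+1}=\mathbf w_t-\eta_t\nabla f(\mathbf w_t;z_{j_t}),\qquad t=1,\dots,T,$$
with independent uniform indices $j_t\in\{1,\dots,n\}$. The step sizes $\eta_t\in(0,1/2]$ are deterministic. They may depend on $n$ and $\phi$ and need not be monotone. We write
$$\tau_t=\sum_{l<t}\eta_l,\qquad \tau=\tau_{T+1},\qquad V=1+\sum_{t\le T}\eta_t^2,\qquad \Lambda=\log(eV).$$
We study the worst-case expectation of the criterion of [1],
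$$\mathcal R=\sup_{d,\rho}\ \mathbb E\Big[\frac1\tau\sum_{t=1}^T\eta_t\|\nabla F(\mathbf w_t)\|^2\Big].$$
Unless stated otherwise, the positive constants $c,C$ and the threshold implicit in "large $n$" depend only on $\phi$.

### 2.1 Assumptions

Both assumptions below are in force throughout. Primes denote derivatives in the first argument.

**Assumption 1.** Each $\phi(\cdot,y)$ is $C^2$. There are constants $b_0,G$ such that $\phi(0,y)\le b_0$, $|\phi'|\le G$ and $|\phi''|\le1$.

The bound $1$ is a normalization, under which $\eta_t\le1/2$ is the step-size restriction of [1]. Assumption 1 implies Assumptions 1–3 of [1], so our hard instances lie within the scope of that paper.

**Assumption 2.** There is a label $y$ with $\phi'(0,y)\ne0$.

If Assumption 2 fails, SGD never moves and $\mathcal R=0$.

### 2.2 Structure of loss functions

We call $\phi$ *convex* if every $\phi(\cdot,y)$ is convex, and *nonconvex* otherwise. After rescaling, the following losses satisfy our assumptions. Regression labels range over a bounded interval.

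1. Nonconvex: the squared loss with a logistic or probit link, and robust regression with the Tukey, Cauchy or Welsch loss.
2. Convex: the logistic loss and the pseudo-Huber loss.

## 3 Statistical Errors along the Trajectory

As in [1], we call $\|\nabla F_S(\mathbf w_t)\|^2$ the computational error and $\|\nabla F(\mathbf w_t)-\nabla F_S(\mathbf w_t)\|^2$ the statistical error. We first record upper bounds that follow from known arguments [1, 9, 10].

**Proposition 1.** *For $t\le T$, the expected statistical error is at most $CV(1+\tau)/n$. If $\phi$ is convex, it is also at most $C(\tau^2/n^2+1/n)$.*

The next theorem shows that, for bounded $V$, every loss attains the growth of its class up to a logarithm. Once the error has appeared, it persists.

**Theorem 2.** *There is a constant $C_0\ge1$ such that the following holds for large $n$ and every finite or infinite step-size sequence with $V<\infty$.*

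*(a) Let $\phi$ be nonconvex and $\bar\tau\ge C_0\sqrt{nV}\log n$. There is a finitely supported $\rho$ such that, with probability at least $0.9$, all $t$ with $\tau_t\ge\bar\tau$ satisfy*
$$\|\nabla F(\mathbf w_t)-\nabla F_S(\mathbf w_t)\|^2\ge\frac c\Lambda\min\Big\{1,\frac{\bar\tau}{n\log n}\Big\}.$$

*(b) Let $\phi$ be convex and $\bar\tau\ge C_0\sqrt{nV}$. The same holds with right-hand side $c\Lambda^{-1}\min\{1,\bar\tau^2/n^2\}$.*

## 4 Learning Rates

### 4.1 General step sizes

Define
$$\Psi=\begin{cases}\min\{1,\ \tau/(n\log^2n)\},&\phi\text{ nonconvex},\\ \min\{1,\ \tau^2/n^2\},&\phi\text{ convex}.\end{cases}$$

**Theorem 3.** *Let $n$ be large, $T\le\exp(n^{1/10})$ and $\tau\ge1$. Then*
$$\mathcal R\ge c\Lambda^{-3}\big(V/\tau+\Psi\big).$$
*Conversely, $\mathcal R\le C(V/\tau+\min\{1,V\tau/n\})$ for every $\phi$, and $\mathcal R\le C(V/\tau+\Psi)$ for convex $\phi$.*

Let $\mathcal R_n^*(\phi)$ be the infimum of $\mathcal R$ over all step sizes and all $T\le\exp(n^{1/10})$.

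**Corollary 4** (Dichotomy)**.** *For large $n$,*
$$\frac{c}{\sqrt n\,\log n}\le\mathcal R_n^*(\phi)\le\frac C{\sqrt n}\quad\text{if $\phi$ is nonconvex},$$
$$cn^{-2/3}\le\mathcal R_n^*(\phi)\le Cn^{-2/3}\quad\text{if $\phi$ is convex}.$$

**Remark 1.** The upper bounds are attained by $\eta_t=1/(2\sqrt T)$, with $T=n$ and $T=\lceil n^{4/3}\rceil$ respectively. Since $\tau\le\sqrt{TV}$ and $\Lambda^3\le C\sqrt V$, Theorem 3 also gives $\mathcal R\ge c/\sqrt T$. For a convex loss, order $n^{1/3}$ passes are therefore necessary and sufficient for the best rate. For a nonconvex loss, all passes after the first gain at most a factor of order $\log n$ in the worst case.

### 4.2 Data-dependent stopping

One might hope to do better by selecting an iterate on a validation set. We rule this out for the square-summable step sizes of [1, Theorem 6], even if $F$ is known exactly.

**Theorem 5.** *Let $\eta_t=\eta_1t^{-\theta}$ for all $t\ge1$, where $\eta_1\in(0,1/2]$ and $\theta\in(1/2,1)$. There are $c>0$ and $n_0$, depending on $\phi,\eta_1,\theta$, such that for each $n\ge n_0$ some finitely supported $\rho$ satisfies, with probability at least $0.8$,*
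$$\inf_{t\ge1}\|\nabla F(\mathbf w_t)\|^2\ge\begin{cases}c/(\sqrt n\log n),&\phi\text{ nonconvex},\\ cn^{-2/3},&\phi\text{ convex}.\end{cases}$$
*In the nonconvex case, dimension $d=O(\sqrt n)$ suffices.*

### 4.3 Sketch of the proof

Some examples hold an intercept near a stable value. That value places a small group of other examples, the *outliers*, at a point where $\phi''<0$ and $\phi'\ne0$. Each outlier also carries one of $K$ irrelevant features, with a random sign.

By symmetry, the population gradient in each irrelevant coordinate vanishes at zero. In the sample, the two signs have a relative imbalance of order $\sqrt{K/n}$. Negative curvature amplifies this imbalance, and after time of order $K\log n$ the coordinate settles in one of two wells. The choice of well is correlated with the imbalance. The $K$ sampling errors in the intercept gradient, each of size $(nK)^{-1/2}$, therefore share a common bias and sum to order $\sqrt{K/n}$.

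Convexity excludes amplification. An outlier with a private feature can still move its own prediction by order $\tau/n$, which gives the smaller gap of Theorem 2(b).

## 5 Discussions

**Computational errors.** The upper bound $V/\tau$ is due to Ghadimi and Lan [2]. Drori and Shamir [5] showed that the resulting rate $T^{-1/2}$ is tight for SGD, and Arjevani et al. [6] proved oracle lower bounds. Our lower bound on the term $V/\tau$ adapts two standard devices, a gentle slope and noise around a minimum, to a prescribed loss. The term $\Psi$ is different in kind, because further computation does not reduce it.

**Uniform convergence of gradients.** Dimension-dependent bounds were proved in [3], and norm-based bounds in [4]. The closest work to ours is [1], which combines such bounds with an estimate of $\|\mathbf w_t\|$. A supremum over a ball could be far larger than the error at the iterates. Theorem 2(a) shows that, for bounded $V$ and $C_0\sqrt{nV}\log n\le\tau\le n$, this step loses only a logarithm in the worst case.

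**Stability-based analysis.** Our convex upper bound combines the stability estimate of Hardt et al. [9] with Lei's connection between stability and gradient generalization [10]. We include a short proof in the style of [11]. For general nonconvex losses, [10] obtains gradient norm $O(n^{-1/6})$.

**Lower bounds on generalization.** Overfitting in function value has been shown with purpose-built convex losses [13, 14, 15, 17] and for classes of losses on separable data [16]. Theorem 2(b) uses the familiar idea, present in [13], that a sample cannot represent all coordinates in high dimension. For population gradient norms, the general sample complexity lower bound is $n^{-1/2}$ [7, 8]. We know of no earlier lower bound for multi-pass SGD that exceeds it for each fixed loss. Our bounds are specific to SGD. For example, variance reduction attains gradient norm $O(n^{-1/3})$ without convexity [12], against roughly $n^{-1/4}$ in Theorem 5.

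## 6 Conclusions

Under Assumptions 1 and 2, convexity determines the dimension-free exponent of optimally tuned SGD. A factor $\log n$ remains open in the nonconvex case. Our hard distributions depend on $n$ and on the step sizes, and they are not required to be well specified. Well-specified models with bounded parameters, adaptive step sizes and averaged iterates are not covered.

---

# Supplemental Material

## I Scalar Recursions

We analyze each coordinate through a recursion
$$X_{t+1}=X_t+\gamma_t(b_t+\xi_t),\qquad t\ge t_0,\tag{I.1}$$
with deterministic $\gamma_t\in(0,1]$. Call $(\xi_t)$ *$\epsilon$-tame* if every interval of indices $\mathcal I$ satisfies
$$\Big|\sum_{t\in\mathcal I}\gamma_t\xi_t\Big|\le\epsilon\Big(1+\sum_{t\in\mathcal I}\gamma_t\Big).$$

**Lemma I.1.** *Let $\xi_t$ be martingale differences with $|\xi_t|\le M$, and put $a=\epsilon^2/(128M^2)$. Then $(\xi_t)$ is $\epsilon$-tame except with probability at most $a^{-1}\big(\sum_t\gamma_t^2\big)\exp(-a/\sup_t\gamma_t)$.*

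*Proof.* Split the indices greedily into consecutive blocks with $\sum\gamma_t\in[1,2]$, allowing a shorter final block. Suppose that all partial sums of $\gamma_t\xi_t$ within each block are at most $\epsilon/4$ in absolute value. An interval consists of at most two pieces of blocks, each contributing at most $\epsilon/2$, and at most $\sum_{\mathcal I}\gamma_t$ full blocks. So tameness holds.

For one block, let $s=\sum\gamma_t^2\le2\sup_t\gamma_t$. By the maximal Azuma–Hoeffding inequality, the supposition fails on that block with probability at most $2e^{-4a/s}\le(s/a)e^{-2a/s}$. Now sum over the blocks. □

**Lemma I.2.** *In (I.1), let $(\xi_t)$ be $\epsilon$-tame and $\gamma_t|b_t|\le\epsilon$. Let $a\le a'$ and $B\ge2\epsilon$. Suppose that $X_{t_0}\ge a$, and that $b_t\ge B$ whenever $X_t\in[a-\epsilon,a'+4\epsilon]$. Then, for all $t\ge t_0$,*
$$X_t\ge\min\Big\{a-\epsilon+\frac B2\sum_{l=t_0}^{t-1}\gamma_l,\ a'\Big\}.$$

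*Proof.* We use induction on $t$, so all earlier values are at least $a-\epsilon$. If none of them exceeds $a'+4\epsilon$, summing (I.1) gives the first bound. Otherwise let $l<t$ be the last index with $X_l>a'+4\epsilon$. One step has length at most $3\epsilon$, so $X_{l+1}\ge a'+\epsilon$. Summing from $l+1$ gives $X_t\ge a'$. □

## II Proofs on Statistical Errors

### II.1 Constants attached to the loss

Replacing $\phi(a,y)$ by $\phi(-a,y)$ and $x$ by $-x$ if necessary, choose $\ell_1=\phi(\cdot,y_1)$ with $\ell_1'(0)<0$. If $\phi$ is nonconvex, some $\ell_0=\phi(\cdot,y_0)$ has $\ell_0''<0$ on an open interval. In that interval fix $a_0\ne0$ with $\ell_0'(a_0)\ne0$.

Let $g$ be continuous on $[0,\infty)$ and $C^1$ on $(0,\infty)$. Say that $g$ *crosses at* $a>0$ if $g<0$ on $[0,a)$ and $g(a)=0<g'(a)$. We use two facts.

- If $g(0)<0\le\sup g$, then $g+q$ crosses somewhere for some $q>0$. Indeed, by Sard's theorem we may take $-q\in(g(0),0)$ to be a regular value of $g$.
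- Crossing at $a$ persists, at a nearby point, under perturbations that are uniformly small on $[0,2a]$ and have small derivative near $a$.

**Lemma II.1.** *(a) There are $a_1>0$, $\kappa\in(0,1)$ and a random variable $\zeta$ with support $\{1,-\kappa\}$ such that*
$$A(v)=\tfrac14\mathbb E[\zeta\ell_1'(\zeta v)]$$
*crosses at $a_1$. Moreover, $\ell_1'<0$ on $[0,a_1]$ and $\ell_1''(a_1)>0$.*

*(b) Let $\phi$ be nonconvex and $h_i(u)=\frac12[\ell_i'(a_i+u)-\ell_i'(a_i-u)]$. There are $\pi_0,\pi_1>0$ with sum $1$, and $\alpha_0=1$, $\alpha_1\in(0,1)$, with the following property. For $H(u)=\sum_i\pi_i\alpha_ih_i(\alpha_iu)$, the function $H(u)/u$ crosses at some $u_*$, and $h_0(u_*)<0$.*

*Proof.* (a) Since $\ell_1\ge0$, we have $\sup_{v\ge0}\ell_1'(v)\ge0$. Choose $q>0$ such that $\ell_1'+q$ crosses. As $\kappa\to0$, the function $\ell_1'(v)+q\ell_1'(-\kappa v)/\ell_1'(0)$ tends to $\ell_1'+q$ locally in $C^1$. It is a positive multiple of $A$ when
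$$\Pr\{\zeta=-\kappa\}/\Pr\{\zeta=1\}=q/(\kappa|\ell_1'(0)|).$$
Up to the limiting crossing point we have $\ell_1'\le-q$, and at that point $\ell_1''>0$. So all the claims hold for small $\kappa$.

(b) Let $g(u)=h_0(u)/u$, with $g(0)=\ell_0''(a_0)<0$. Since $h_0$ is the derivative of the nonnegative function $\frac12[\ell_0(a_0+u)+\ell_0(a_0-u)]$, we have $\sup g\ge0$. Choose $q>0$ such that $g+q$ crosses. As $\alpha_1\to0$,
$$g(u)+\frac q{\ell_1''(a_1)}\cdot\frac{h_1(\alpha_1u)}{\alpha_1u}\longrightarrow g(u)+q$$
locally uniformly on $[0,\infty)$ and locally in $C^1$ on $(0,\infty)$. The left side is a positive multiple of $H(u)/u$ when $\pi_1/\pi_0=q/(\alpha_1^2\ell_1''(a_1))$. For small $\alpha_1$ it crosses at a point where $g$ is close to $-q$. □

Put $\beta_i=a_i/a_1$ in the nonconvex case and $\beta_0=\beta_1=1$ in the convex case. Let $\bar\beta=\max_i|\beta_i|$.

### II.2 The hard distributions

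Let $d=K+3$. Given scales $\nu\le1$, $\lambda\le1/(2\bar\beta)$ and $\mu\le1/2$, write
$$\mathbf w=(r/\nu,\ v^0/\lambda,\ v^1/\lambda,\ u^1/\mu,\dots,u^K/\mu).$$
Thus $r$, $v^i$ and $u^k$ follow SGD with step sizes $\nu^2\eta_t$, $\lambda^2\eta_t$ and $\mu^2\eta_t$.

For $p\in[0,1/4]$, we specify $\rho$ by listing the losses of its examples. Here $i\in\{0,1\}$, $s\in\{\pm1\}$ and $1\le k\le K$.

| Type | Loss | Probability |
|---|---|---|
| slope | $\ell_1(r)$ | $1/2-p$ |
| anchor | $\ell_1(\zeta v^i)$, with $\zeta$ random | $1/4$ for each $i$ |
| outlier, if $\phi$ is nonconvex | $\ell_i(\beta_iv^i+s\alpha_iu^k)$ | $p\pi_i/(2K)$ for each $(i,s,k)$ |
| outlier, if $\phi$ is convex | $\ell_1(v^0+u^k)$ | $p/K$ for each $k$ |

Each listed loss equals $\phi(\langle\mathbf w,x\rangle,y)$ for some $x$ with $\|x\|\le1$ and some $y\in\{y_0,y_1\}$. The choice of $\nu$ affects only $r$.

**Lemma II.2.** *Let $\tau'\ge1$ and $\nu^2=|\ell_1'(0)|/(2G\tau')$. Then $\|\nabla F(\mathbf w_t)\|^2\ge c/\tau'$ whenever $\tau_t\le\tau'$.*

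*Proof.* We have $|r_t|\le\nu^2G\tau_t\le|\ell_1'(0)|/2$. Hence $|\ell_1'(r_t)|\ge|\ell_1'(0)|/2$ and $\|\nabla F(\mathbf w_t)\|\ge\nu|\ell_1'(0)|/8$. □

For $\delta>0$, let $I=[a_1-\delta,a_1+\delta]$ and $J=[-\delta,a_1+\delta]$. We always take $\delta<a_1$ small enough that:

- $A(v)/(v-a_1)$ is bounded below by a positive constant on $J$;
- $\ell_1'<0$ on $[-\delta,a_1+2\delta]$;
- $A'>0$ and $\ell_1''>0$ on $[a_1-\delta,a_1+2\delta]$.

**Lemma II.3.** *For each such $\delta$ there are $p_\delta,c_\delta,C_\delta>0$ with the following property. If $p\le p_\delta$, $\lambda^2=c_\delta/\Lambda$ and $n\ge n_0(\phi,\delta)$, then with probability at least $0.97$:*

*(i) the sample frequencies of the four anchor examples, and the total frequency of outliers, are within $10/\sqrt n$ of their probabilities;*

*(ii) for all values of the other variables, $v^0\mapsto\partial_{v^0}F_S$ has a zero in $I$, and its derivative on $I$ lies between two positive constants $c_2$ and $C_2$;*

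*(iii) $v_t^0,v_t^1\in J$ for all $t$, and $v_t^0,v_t^1\in I$ whenever $\tau_t\ge C_\delta\Lambda$.*

*Proof.* The variances of the five frequencies sum to at most $1/n$, so (i) fails with probability at most $0.01$. On (i), uniformly in $\mathbf w$,
$$|\partial_{v^i}F_S-A(v^i)|+|\partial_{v^i}^2F_S-A'(v^i)|\le C(p+n^{-1/2}).\tag{II.1}$$
This gives (ii) for small $p$ and large $n$.

Let $B=\frac12\min\{|A(v)|:v\in J,\ |v-a_1|\ge\delta/2\}$ and $\epsilon=\min\{B/2,\delta/20\}$. We may assume that the right side of (II.1) is at most $B$. Each $v^i$ satisfies (I.1) with $\gamma_t=\lambda^2\eta_t$, $b_t=-\partial_{v^i}F_S(\mathbf w_t)$, and martingale differences bounded by $2\bar\beta G$.

By Lemma I.1, tameness fails with probability at most $a^{-1}V(eV)^{-a/c_\delta}$, where $a>0$ depends only on $\phi$ and $\delta$. For small $c_\delta$, this is at most $0.01$ for each $i$, and also $\gamma_t|b_t|\le\epsilon$.

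Apply Lemma I.2 to $v^i$ with endpoints $0$ and $a_1-\delta$. Then apply it to $-v^i$ with both endpoints equal to $-a_1-3\delta/4$. Together these give (iii). □

From now on $\lambda^2=c_\delta/\Lambda$. Put $D=\partial_{v^0}(F_S-F)$, so that $\|\nabla F_S-\nabla F\|\ge\lambda|D|$. Theorem 2 is a consequence of the following lemma.

**Lemma II.4.** *Under the hypotheses of Theorem 2, there are constants $\delta,p$ depending only on $\phi$, and choices of $K,\mu$, such that the following holds for every $\nu$ with probability at least $0.9$. The conclusions of Lemma II.3 hold, each $u^k$ occurs in at most $21\sqrt n$ training examples, and whenever $\tau_t\ge\bar\tau$,*
$$|D(\mathbf w_t)|\ge\begin{cases}c\min\{1,\bar\tau/(n\log n)\}^{1/2},&\phi\text{ nonconvex},\\ c\min\{1,\bar\tau/n\},&\phi\text{ convex}.\end{cases}$$

### II.3 Proof of Lemma II.4 for nonconvex losses

**Step 1: parameters.** Let $\sigma<\min\{1,u_*\}$ be a small positive constant, fixed in Step 4, with $H>0$ on $(u_*,u_*+\sigma]$. For $\mathbf v=(v^0,v^1)$, define
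$$H(u,\mathbf v)=\frac12\sum_{i,s}\pi_is\alpha_i\,\ell_i'(\beta_iv^i+s\alpha_iu).$$
This function is odd in $u$, satisfies $|H(u,\mathbf v)|\le\min\{|u|,G\}$, and equals $H(u)$ at $\mathbf v=(a_1,a_1)$. The ratio $H(u,\mathbf v)/u$ extends continuously to $u=0$. So we can choose $\delta\le\sigma^2/(2\bar\beta)$ and $0<c_1\le\sigma/4$ such that, for all $\mathbf v\in I^2$,
$$-H(u,\mathbf v)\ge2c_1u\ \text{ on }[0,u_*-\tfrac\sigma2],\qquad H(u,\mathbf v)\ge2c_1\ \text{ on }[u_*+\tfrac\sigma2,u_*+\sigma].\tag{II.2}$$

Take $p=p_\delta$ and $C_1=4/c_1+2$. The constant $C_0$ is chosen large after all of these, and the threshold for $n$ is chosen last. Set
$$K=\Big\lfloor\frac{\min\{n,\bar\tau/\log n\}}{C_0}\Big\rfloor,\qquad m=\frac{pn}K,\qquad\omega=\frac{C_1\log n}{\bar\tau},\qquad\mu^2=\frac{\omega n}m,\qquad\epsilon=\frac{c_1}{4\sqrt m}.$$
Then
$$K\ge\frac{\sqrt n}2,\qquad pC_0\le m\le\sqrt n,\qquad\omega\le\frac{C_1}{C_0\sqrt{nV}},\qquad\mu^2\le\frac{C_1}{pC_0}\le\frac14.\tag{II.3}$$
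In particular, $m$ and $K$ can be made larger than any given constant.

**Step 2: sampling imbalances.** Write the number of training outliers of type $(i,s,k)$ as $m\pi_i/2+\sqrt m\,\Delta_k^{i,s}$. Let $|\Delta_k|=\sum_{i,s}|\Delta_k^{i,s}|$, so that $\mathbb E|\Delta_k|^2\le4$. With $\operatorname{sgn}0=1$, define
$$Z_k=-\sum_{i,s}s\alpha_i\ell_i'(a_i)\Delta_k^{i,s},\qquad Q_k=\sum_s\Delta_k^{0,s}\,\ell_0'(a_0+su_*\operatorname{sgn}Z_k).$$

As $m,K\to\infty$, the Lindeberg central limit theorem shows that the eight variables $\Delta_1^{i,s},\Delta_2^{i,s}$ converge jointly to independent $N(0,\pi_i/2)$ variables. Their fourth moments stay bounded.

In the limit, $Z_1$ is a nondegenerate centered Gaussian. Its covariance with $\Delta_1^{0,+}-\Delta_1^{0,-}$ is $-\pi_0\ell_0'(a_0)\ne0$. The limiting mean of $Q_1$ is therefore
$$q_*=h_0(u_*)\,\mathbb E\big[(\Delta_1^{0,+}-\Delta_1^{0,-})\operatorname{sgn}Z_1\big]=-h_0(u_*)\,\pi_0\ell_0'(a_0)\sqrt{\frac{2}{\pi\operatorname{Var}Z_1}}\ne0.$$
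This number does not depend on $\sigma$, $\delta$ or $p$.

The function defining $Q_k$ is continuous almost everywhere, and $|Q_k|\le G|\Delta_k|$. Uniform integrability gives $\mathbb EQ_1\to q_*$ and $\mathbb EQ_1Q_2\to q_*^2$. By exchangeability, $K^{-1}\sum_kQ_k\to q_*$ in $L^2$. For large $C_0$ and $n$, we obtain
$$\Pr\Big\{\Big|K^{-1}\sum_kQ_k\Big|\ge\tfrac34|q_*|\Big\}\ge0.99.\tag{II.4}$$

**Step 3: amplification.** Fix $k$ and write $u_t=u_t^k$. It satisfies (I.1) with $\gamma_t=\omega\eta_t$ and
$$b_t=-\frac nm\partial_{u^k}F_S(\mathbf w_t)=-H(u_t,\mathbf v_t)-\frac1{\sqrt m}\sum_{i,s}\Delta_k^{i,s}s\alpha_i\,\ell_i'(\beta_iv_t^i+s\alpha_iu_t).\tag{II.5}$$
The martingale increments obey
$$\mathbb E(\gamma_t\xi_t)^2\le\mu^4\eta_t^2G^2m/n=G^2\omega^2\eta_t^2n/m.$$

Call $k$ *good* if
$$|Z_k|\ge\sigma,\qquad|\Delta_k|\le1/\sigma,\qquad\sup_t\Big|\sum_{l\le t}\gamma_l\xi_l\Big|\le\epsilon/2.$$
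The last condition implies $\epsilon$-tameness. By Doob's inequality and (II.3), it fails with probability at most $64G^2\omega^2nV/c_1^2$, which is at most $\sigma$ for large $C_0$. Together with Step 2 and Markov's inequality, this gives
$$\Pr\{k\text{ is not good}\}\le C'\sigma,\tag{II.6}$$
where $C'$ does not depend on $\sigma$.

We claim that, on the event of Lemma II.3, every good $k$ satisfies
$$|u_t^k-u_*\operatorname{sgn}Z_k|\le\sigma\quad\text{whenever }\tau_t\ge\bar\tau.\tag{II.7}$$
We treat $Z_k\ge\sigma$. Since $H(\cdot,\mathbf v)$ is odd, the case $Z_k\le-\sigma$ follows by the same argument applied to $-u_t$. For large $C_0$ we have
$$\frac{\max\{1,G\}}{\sigma\sqrt m}\le c_1,\qquad\epsilon\le\min\Big\{\frac\sigma{20},\frac{c_1}2\Big\},\qquad\gamma_t\le1,\qquad\gamma_t|b_t|\le G\omega\le\epsilon.$$

Let $t_0$ be the first index with $\tau_{t_0}\ge C_\delta\Lambda$. By (II.3), $\omega\tau_{t_0}=O(n^{-1/2})$. By (II.5), the quantity $U=\max_{t\le t_0}|u_t|$ satisfies
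$$U\le\omega\tau_{t_0}\Big(U+\frac G{\sigma\sqrt m}\Big)+\frac\epsilon2.$$
Hence $|u_{t_0}|\le\epsilon$ for large $n$.

For $t\ge t_0$ we have $|\beta_iv_t^i-a_i|\le\sigma^2/2$, so (II.5) yields
$$b_t\ge-H(u_t,\mathbf v_t)+\frac{Z_k-|\Delta_k|(|u_t|+\sigma^2/2)}{\sqrt m}\ge-H(u_t,\mathbf v_t)+8\epsilon-c_1|u_t|.$$
Combining this with (II.2) and $|H(u,\mathbf v)|\le|u|$, we get
$$b_t\ge c_1u_t+4\epsilon\quad\text{if }u_t\in[-2\epsilon,\ u_*-\sigma/2].\tag{II.8}$$

Consider the levels $L_l=\min\{(2^l-2)\epsilon,\ u_*-\sigma\}$ for $l\ge0$. We have $u_{t_0}\ge L_0$. While $L_l<u_*-\sigma$, inequality (II.8) lets us apply Lemma I.2 with
$$a=L_l,\qquad a'=L_{l+1},\qquad B=(c_12^l+2)\epsilon.$$
Starting from any time at which $u_t\ge L_l$, the coordinate is therefore permanently at least $L_{l+1}$ once $\sum\gamma_t$ has grown by $4/c_1$.

Allowing for overshoot, each stage uses at most $4/c_1+1$ of this sum. For large $n$ there are at most $\log n$ stages. Since
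$$\omega\tau_{t_0}+(4/c_1+1)\log n\le C_1\log n=\omega\bar\tau,$$
we conclude that $u_t\ge u_*-\sigma$ whenever $\tau_t\ge\bar\tau$.

Finally, for $t\ge t_0$, (II.2) and (II.5) give $b_t\le-c_1$ when $u_t\in[u_*+\sigma/2,u_*+\sigma]$. Apply Lemma I.2 to $-u_t$ with $a=a'=-u_*-3\sigma/4$. It gives $u_t\le u_*+\sigma$ for all $t\ge t_0$, which proves (II.7).

**Step 4: the intercept gradient.** By Lemma II.3(i), the anchors contribute at most $20G/\sqrt n$ to $|D|$. The outliers contribute exactly
$$\frac{\beta_0\sqrt m}n\sum_k\sum_s\Delta_k^{0,s}\,\ell_0'(\beta_0v^0+su^k).$$
At an iterate with $\tau_t\ge\bar\tau$, (II.7) shows that the inner sum is within $2\sigma|\Delta_k|$ of $Q_k$ for good $k$. For every $k$ it is within $2G|\Delta_k|$ of $Q_k$. Put
$$Y=\frac1K\sum_k|\Delta_k|\big(2\sigma+2G\,\mathbb I\{k\text{ is not good}\}\big).$$

By (II.6) and Cauchy–Schwarz, $\mathbb EY\le4\sigma+4G\sqrt{C'\sigma}$. Fix $\sigma$ so that this is at most $|q_*|/400$. Then $Y\le|q_*|/4$ with probability at least $0.99$. With (II.4) and $K\sqrt m/n=\sqrt{pK/n}$, we obtain
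$$|D(\mathbf w_t)|\ge\frac{|\beta_0q_*|}2\sqrt{\frac{pK}n}-\frac{20G}{\sqrt n}\ge c\sqrt{\frac Kn}$$
for all $t$ with $\tau_t\ge\bar\tau$. This is the required bound.

Since $\mathbb E\sum_k|\Delta_k|^2\le4K$, we also have $\max_k|\Delta_k|\le20\sqrt K$ with probability at least $0.99$. Each $u^k$ then occurs in at most $m+20\sqrt{mK}\le21\sqrt n$ examples. The failure probabilities sum to at most $0.06$. □

### II.4 Proof of Lemma II.4 for convex losses

Fix any $\delta$ as in Section II.2, and take $p=p_\delta$, $K=n^3$ and $\mu=1/2$. With probability at least $1-1/n$, no two training outliers share an index $k$. On Lemma II.3(i), the number $N$ of training outliers is at least $pn/2$. Choose $c_1>0$ such that $\ell_1'\le-c_1$ on $[-\delta,a_1+2\delta]$ and $\ell_1''\ge c_1$ on $[a_1-\delta,a_1+2\delta]$.

Let $W_{j,t}=\sum_{l<t}\eta_l\,\mathbb I\{j_l=j\}$. If the outlier $z_j$ carries $u^k$, that coordinate changes only when $j_t=j$, through the map
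$$u\mapsto u-\tfrac14\eta_t\,\ell_1'(v_t^0+u).$$
This map is increasing. Since $v_t^0\in J$, it moves every point of $[0,\delta]$ up by at least $c_1\eta_t/4$. Induction gives
$$u_t^k\ge\min\{\delta,\ c_1W_{j,t}/4\}.$$

Let $t_1$ be the first index with $\tau_{t_1}\ge\bar\tau$. The variable $W_{j,t_1}$ has mean at least $\bar\tau/n$ and variance at most $V/n$. So it is below $\bar\tau/(2n)$ with probability at most $4/C_0^2$. The indices are independent of $S$. By Markov's inequality, with probability at least $1-8/C_0^2$, at least $N/2$ outliers have $W_{j,t}\ge\bar\tau/(2n)$ for all $t\ge t_1$.

Coordinates $u^k$ absent from the sample remain zero. The outliers therefore contribute to $D(\mathbf w_t)$ the amount
$$\Big(\frac Nn-p\Big)\ell_1'(v_t^0)+\Big(\frac1n-\frac pK\Big)\sum_{k\text{ in the sample}}\big[\ell_1'(v_t^0+u_t^k)-\ell_1'(v_t^0)\big].$$
Every bracket is nonnegative by convexity. For large $n$ we have $\bar\tau\ge C_\delta\Lambda$, so $v_t^0\in I$ for $t\ge t_1$. Each bracket is then at least $c_1\min\{\delta,u_t^k\}$. Including the anchors,
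$$D(\mathbf w_t)\ge\frac{pc_1}8\min\Big\{\delta,\frac{c_1\bar\tau}{8n}\Big\}-\frac{30G}{\sqrt n}.$$
Since $\bar\tau/n\ge C_0/\sqrt n$, the claim follows for large $C_0$ and $n$. □

### II.5 Proof of Proposition 1

Under Assumption 1, two results of [1] give the following. Each holds with probability at least $1-\gamma$, for any $\gamma\in(0,1)$.

- Lemma 9: $\max_{t\le T}\|\mathbf w_t\|\le C\sqrt{V(1+\tau)}\log(4/\gamma)$.
- Proposition 3 (see also [4]): for fixed $R$, $\sup_{\|\mathbf w\|\le R}\|\nabla F(\mathbf w)-\nabla F_S(\mathbf w)\|\le C(1+R)\sqrt{\log(4/\gamma)/n}$.

So the statistical error is at most $CV(1+\tau)n^{-1}\log^3(4/\gamma)$ with probability at least $1-2\gamma$. Integrating the tail proves the first claim.

Now let $\phi$ be convex, and condition on the indices. Let $\mathbf w_t^{(j)}$ be the iterate obtained when $z_j$ is replaced by an independent copy $z_j'$. A gradient step of size at most $2$ on a convex $1$-smooth function is nonexpansive [9]. Hence $\|\mathbf w_t-\mathbf w_t^{(j)}\|\le2GW_{j,t}$ for every sample. Define
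$$\psi_j=\mathbb E_{z_j'}\big[\nabla F(\mathbf w_t^{(j)})-\nabla f(\mathbf w_t^{(j)};z_j)\big].$$
Since $\sum_jW_{j,t}\le\tau$, the vector $n(\nabla F-\nabla F_S)(\mathbf w_t)$ is within $4G\tau$ of $\sum_j\psi_j$.

Write $\mathbb E_j$ for integration over $z_j$. We have $\|\psi_j\|\le2G$, $\mathbb E_j\psi_j=0$, and $\|\psi_j-\mathbb E_l\psi_j\|\le4GW_{l,t}$ for $l\ne j$. Consequently, for $l\ne j$,
$$\mathbb E\langle\psi_j,\psi_l\rangle=\mathbb E\langle\psi_j-\mathbb E_l\psi_j,\ \psi_l-\mathbb E_j\psi_l\rangle\le16G^2W_{j,t}W_{l,t}.$$
Thus $\mathbb E\|\sum_j\psi_j\|^2\le4G^2n+16G^2\tau^2$, which proves the second claim. □

## III Proofs on Learning Rates

### III.1 Proof of Theorem 3

Smoothness gives $\mathbb E_{j_t}F_S(\mathbf w_{t+1})\le F_S(\mathbf w_t)-\eta_t\|\nabla F_S(\mathbf w_t)\|^2+G^2\eta_t^2/2$. Summing over $t$ yields
$$\mathbb E\sum_{t\le T}\eta_t\|\nabla F_S(\mathbf w_t)\|^2\le CV.\tag{III.1}$$
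Considering $\tau\le n^{2/3}$ and $\tau>n^{2/3}$ separately, we also have, for large $n$,
$$V/\tau+\Psi\ge n^{-2/3}.\tag{III.2}$$
The upper bounds follow from (III.1), (III.2), Proposition 1 and $\|\nabla F-\nabla F_S\|\le2G$. For the lower bound we use three instances.

*Short training.* Lemma II.2 with $\tau'=\max\{1,\tau\}$ gives
$$\mathcal R\ge c/\max\{1,\tau\}.\tag{III.3}$$

*Gradient noise.* Fix $\delta$ and take $p=0$. Let $e_t=v_t^0-a_1$, $\gamma_t=\lambda^2\eta_t$ and $g_t=\partial_{v^0}f(\mathbf w_t;z_{j_t})$. Let $\chi_t$ be the indicator that Lemma II.3(i) holds and $v_1^0,\dots,v_t^0\in J$. Then $\mathbb E\chi_t\ge0.97$.

If $\chi_t=1$, then $|\mathbb E_{j_t}g_t|\le|e_t|+20G/\sqrt n$, and the anchors with $\zeta=1$ ensure $\mathbb E_{j_t}g_t^2\ge c$. Hence
$$\chi_t\,\mathbb E_{j_t}[e_{t+1}^2-e_t^2]\ge\chi_t\big[c\gamma_t^2-C\gamma_t(e_t^2+1/n)\big].$$
The sum $\sum_t\chi_t(e_{t+1}^2-e_t^2)$ telescopes up to the first exit from $J$, so it is at most $C$. Since $\partial_{v^0}F=A(v^0)$, we also have $\chi_t\gamma_te_t^2\le C\eta_t\|\nabla F(\mathbf w_t)\|^2$. Summing and taking expectations gives
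$$\lambda^4(V-1)\le C(1+\tau\mathcal R+\tau/n).$$
With (III.3) and $\tau\ge1$, this becomes
$$V/\tau\le C\Lambda^2(\mathcal R+1/n).\tag{III.4}$$

*Overfitting.* We claim that
$$\Psi\le C\Lambda(\mathcal R+V/\tau).\tag{III.5}$$
Suppose first that $\bar\tau=\tau/2$ satisfies the hypothesis of Theorem 2. The iterates with $\tau_t\ge\tau/2$ have total step size at least $\tau/4$, so the weighted average of the expected statistical errors is at least $c\Psi/\Lambda$. Each statistical error is at most $2\|\nabla F(\mathbf w_t)\|^2+2\|\nabla F_S(\mathbf w_t)\|^2$, and (III.1) gives (III.5).

Otherwise $\tau^2\le4C_0^2nV\log^2n$ in the nonconvex case, and $\tau^2\le4C_0^2nV$ in the convex case. Using $\min\{1,\tau^2/n^2\}\le\tau/n$ in the latter case, we get $\Psi\le4C_0^2V/\tau$ in both. So (III.5) holds again.

Combining (III.4) and (III.5) gives
$$V/\tau+\Psi\le C\Lambda^3(\mathcal R+1/n).$$
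Since $T\le\exp(n^{1/10})$, we have $\Lambda^3/n=O(n^{-7/10})$. By (III.2), this term is absorbed into the left side for large $n$. □

### III.2 Proof of Corollary 4

The upper bounds follow from Theorem 3 with the step sizes of Remark 1. For the lower bounds, (III.3) handles $\tau<1$. If $\Psi=1$, Theorem 3 gives $\mathcal R\ge cn^{-3/10}$. In the remaining cases, use
$$\frac V\tau+\frac\tau{n\log^2n}\ge\frac{2\sqrt V}{\sqrt n\log n},\qquad\frac V\tau+\frac{\tau^2}{n^2}\ge\Big(\frac Vn\Big)^{2/3},$$
together with $\Lambda^3\le C\sqrt V$. □

### III.3 Proof of Theorem 5

Here $V<\infty$, and constants may depend on $\eta_1$ and $\theta$. In particular, $\lambda$ is a constant. Let $M\ge C_0\sqrt V$ be a constant to be fixed below. Put $\bar\tau=M\sqrt n\log n$ in the nonconvex case and $\bar\tau=Mn^{2/3}$ in the convex case, and let $\epsilon=\bar\tau^{-1/2}$.

Take the distribution of Lemma II.4, with $\nu$ as in Lemma II.2 for $\tau'=2\bar\tau$. In the nonconvex case its dimension is $K+3=O(\sqrt n)$. Lemma II.2 gives the required bound whenever $\tau_t\le2\bar\tau$.

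On the event of Lemma II.4, for large $n$,
$$|D(\mathbf w_t)|\ge c_3M\epsilon\quad\text{whenever }\tau_t\ge\bar\tau,\tag{III.6}$$
with $c_3>0$ independent of $M$. It remains to show that $\partial_{v^0}F_S$ is smaller than this at all late iterates.

The function $\partial_{v^0}F_S$ depends only on $v^0$ and $\mathbf u=(u^k)_k$. Let $\bar v(\mathbf u)\in I$ be its zero from Lemma II.3(ii). One SGD step changes at most one $u^k$, by at most $G\eta_t$, and that coordinate occurs in at most $21\sqrt n$ examples. Therefore
$$|\bar v(\mathbf u_{t+1})-\bar v(\mathbf u_t)|\le C\eta_t/\sqrt n.$$

Let $t_1$ be the first index with $\tau_{t_1}\ge\bar\tau$. For $t\ge t_1$, the process $X_t=v_t^0-\bar v(\mathbf u_t)$ satisfies (I.1) with $\gamma_t=\lambda^2\eta_t$ and $b_t=-\partial_{v^0}F_S(\mathbf w_t)$. Its noise is a bounded martingale difference plus a term of size $O(n^{-1/2})$, which is at most $\epsilon/2$.

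We have $\eta_{t_1}=O(\bar\tau^{-\theta/(1-\theta)})$, so $\gamma_t|b_t|\le\epsilon$ for $t\ge t_1$. By Lemma I.1, the martingale part is $\epsilon/2$-tame from $t_1$ onward, except with probability
$$O(\bar\tau)\exp\big(-c\,\bar\tau^{(2\theta-1)/(1-\theta)}\big)=o(1).$$
Outside this exceptional event, the whole noise is $\epsilon$-tame.

For $t\ge t_1$ we have $v_t^0\in I$. Hence $|X_t|\le2\delta$, the drift $b_t$ has sign opposite to $X_t$, and $c_2|X_t|\le|b_t|\le C_2|X_t|$. Apply Lemma I.2 to $X_t$ and to $-X_t$ with
$$a=-2\delta,\qquad a'=-(4+2/c_2)\epsilon,\qquad B=2\epsilon.$$
Since $\epsilon\lambda^2\bar\tau\to\infty$, we obtain for large $n$
$$|\partial_{v^0}F_S(\mathbf w_t)|\le C_2(4+2/c_2)\,\epsilon\quad\text{whenever }\tau_t\ge2\bar\tau.$$

Fix $M$ so that $c_3M\ge C_2(4+2/c_2)+1$. By (III.6), all these iterates satisfy
$$\|\nabla F(\mathbf w_t)\|^2\ge\lambda^2|\partial_{v^0}F(\mathbf w_t)|^2\ge\lambda^2/\bar\tau.$$
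The events used have joint probability at least $0.9-o(1)$, which is at least $0.8$ for large $n$. □
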